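\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,vlined,algo2e]{algorithm2e}
\usepackage{hyperref}

\newcommand{\mech}[1]{\mathcal{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\polya}{\texttt{Polya}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof for Private Summation with Multi-Message Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balle, Bell, Gasc\'on and Nissim (2019) showed that $n$ parties can sum real numbers in the shuffle model of differential privacy with error $O(1+1/\epsilon)$, each sending $O(\log(n/\delta))$ messages of $O(\log n)$ bits. The hard step is a theorem of Ishai et al.\ (FOCS 2006), which says that shuffled additive shares reveal almost nothing but their sum. Its known proofs use either a two-party analysis followed by a hybrid argument, or estimates for random graphs or random matrices.

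In this note we replace these arguments by one Fourier expansion and the triangle inequality. Some terms of the expansion add up to a distribution that depends only on the sum, and a crude count disposes of all the others. The resulting proof of the theorem of Balle et al.\ is self-contained. One further paragraph recovers the later improvement to a constant number of messages.
\end{abstract}

\section*{A remark on earlier work}

Apart from its rounding and decoding steps, the protocol we analyze is that of Balle et al.~\cite{bbgn}. It combines the additive shares of Ishai et al.~\cite{ikos} with the distributed noise of Goryczka and Xiong~\cite{GX}. Our contribution is the security proof in Section~\ref{sec:proof}.

We know of four earlier proofs of that step. The one in~\cite{ikos,bbgn} applies the Leftover Hash Lemma to two parties with random inputs, passes from random to arbitrary inputs, and then reaches $n$ parties through a chain of hybrids. Ghazi, Pagh and Velingker~\cite{gpv} also start from two parties, using concentration of subset sums. The other two proofs give a constant number of messages, and are longer. Ghazi et al.~\cite{gmpv} bound the rank deficit of a random matrix. Balle et al.~\cite{improved,ccs} bound the number of components of a random regular multigraph, and then reduce the worst case to the average case. Our proof uses none of these steps, and treats $n$ parties with arbitrary inputs from its first line.

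We borrow the comparison with a uniform tuple of given sum from~\cite{gmpv,improved}, and the device of shuffling each column of shares separately from~\cite{improved}. Bounding statistical distance through characters is standard for random walks on groups~\cite{diaconis} and for the leakage resilience of secret sharing~\cite{bdir}, though to our knowledge it has not been used to prove this theorem. Rounding deterministically follows~\cite{gpv}. Harrison and Manurangsi~\cite{hm} observed that overflow need not contribute to the error.

There are also protocols without additive shares, which have different guarantees. One can sum each binary digit separately~\cite{pure}. The error then has a worse dependence on $\epsilon$ if the counting protocol of~\cite{pure} is used, and depends on $\delta$ if randomized response~\cite{cheu} is used. The protocol of~\cite{almost} sends $1+o(1)$ messages in expectation, but its communication depends on $\epsilon$ and its analysis is more involved.

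\section{Preliminaries}\label{sec:prelims}

Throughout, $n\ge2$ is the number of parties and logarithms are in base $2$.

\paragraph{The shuffle model.} A protocol in this model~\cite{cheu,erlingsson} consists of a local randomizer $\mech{R}$ and an analyzer $\mech{A}$. Every party applies $\mech{R}$ to its input, independently of the others, and obtains $k$ messages. A shuffler $\mech{S}$ puts the $nk$ messages in a uniformly random order and hands the result, denoted $\mech{M}(\vec x)$, to $\mech{A}$. The protocol is $(\epsilon,\delta)$-differentially private if
\[
\PP(\mech{M}(\vec x)\in T)\le e^\epsilon\,\PP(\mech{M}(\vec x')\in T)+\delta
\]
for all sets $T$ and all \emph{neighboring} $\vec x,\vec x'$, meaning inputs that differ for only one party.

\paragraph{Real summation.} The inputs are $x_1,\dots,x_n\in[0,1]$ and the analyzer estimates $\sum_i x_i$. By the \emph{error} of a protocol we mean the square root of its worst-case mean squared error.

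\paragraph{Statistical distance.} The \emph{density} of a random variable $X$ on a finite set $\Omega$ is the function $f(v)=|\Omega|\,\PP(X=v)$. If $X$ and $Y$ have densities $f$ and $g$, their statistical distance is
\[
\SD(X,Y)=\max_{T\subseteq\Omega}|\PP(X\in T)-\PP(Y\in T)|=\tfrac12\,\EE|f-g|.
\]
Here and below, the expectation of a function on a finite set is taken at a uniformly random point. Applying the same randomized map to $X$ and $Y$ cannot increase their distance.

\paragraph{Characters.} Let $\omega$ be a primitive complex $q$th root of unity, and for $c,u\in\ZZ_q^n$ put $\chi_c(u)=\omega^{c\cdot u}$. Summing a geometric series in each coordinate gives
\begin{equation}\label{eq:orth}
\sum_{c\in\ZZ_q^n}\chi_c(u)=q^n\,\one[u=0]
\qquad\text{and}\qquad
\EE\left[\chi_c\overline{\chi_{c'}}\right]=\one[c=c'].
\end{equation}

\section{Secure Summation from Shares}\label{sec:secure}

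In the protocol of Ishai et al., party $i$ holds $y_i\in\ZZ_q$ and sends $k$ \emph{shares}, chosen uniformly among the $k$-tuples over $\ZZ_q$ with sum $y_i$. Arrange the shares in an $n\times k$ matrix with one row per party. Let $V(\vec y)$ be this matrix after each column has been reordered by its own independent uniform permutation. Reordering messages before they enter the shuffler has no effect on the distribution of its output, so the analyzer's view is distributed as $\mech{S}(V(\vec y))$.

Let $U(s)$ be uniform among the $n\times k$ matrices over $\ZZ_q$ whose entries sum to $s$. We prove the following lemma in Section~\ref{sec:proof}.

\begin{lemma}\label{lemma:secure}
Let $q\ge2$, $\sigma\ge0$ and $k\ge 2+4\log(qn)+2\sigma$. Then every $\vec y\in\ZZ_q^n$ satisfies
\[
\SD\Big(V(\vec y),\,U\big(\textstyle\sum_i y_i\big)\Big)\le 2^{-\sigma-1}.
\]
\end{lemma}

In particular, two inputs with equal sums give views at distance at most $2^{-\sigma}$, which is $\sigma$-security in the sense of~\cite{bbgn}.

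\section{Distributed Noise}\label{sec:noise}

To protect the sum itself, the parties jointly generate discrete Laplace noise as in~\cite{GX,bbgn}. Fix $\epsilon>0$ and an integer precision $p\ge1$, and let $\alpha=e^{-\epsilon/p}$. The power series of
\[
\left(\frac{1-\alpha}{1-\alpha z}\right)^{1/n}
\]
has nonnegative coefficients, by the binomial series, and equals $1$ at $z=1$. It is therefore the generating function of a distribution on the nonnegative integers, called $\polya(1/n,\alpha)$. Taking the $n$th power shows that a sum of $n$ independent samples is geometric, with mass $(1-\alpha)\alpha^m$ at $m\ge0$ and variance $\alpha/(1-\alpha)^2$.

Let party $i$ draw $Z_i$ as the difference of two independent $\polya(1/n,\alpha)$ samples. Then $Z=\sum_iZ_i$ is the difference of two independent geometric variables. Hence $\EE Z=0$ and, for $m\in\ZZ$,
\begin{equation}\label{eq:noise}
\PP(Z=m)=\frac{1-\alpha}{1+\alpha}\,e^{-\epsilon|m|/p},
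\qquad
\EE Z^2=\frac{2\alpha}{(1-\alpha)^2}=\frac{1}{2\sinh^2(\epsilon/(2p))}\le\frac{2p^2}{\epsilon^2}.
\end{equation}

\section{Private Real Summation}\label{sec:private}

Algorithms~\ref{algo:rand} and~\ref{algo:analyzer} give the full protocol. The next lemma is the reduction of~\cite{bbgn} from privacy to security, adapted to our rounding and decoding.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\SetKwInput{KwPub}{Public Parameters}
\caption{Local Randomizer $\mech{R}$}\label{algo:rand}
\KwPub{$n$, $k$, $p$, $q=2np$ and $\alpha=e^{-\epsilon/p}$.}
\KwIn{$x_i\in[0,1]$}
\BlankLine
Draw $Z_i$ as in Section~\ref{sec:noise}\;
$y_i\gets\big(\lfloor px_i+1/2\rfloor+Z_i\big)\bmod q$\;
\KwRet{a uniformly random tuple in $\ZZ_q^k$ with sum $y_i$}\;
\end{algorithm2e}

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\SetKwInput{KwPub}{Public Parameters}
\caption{Analyzer $\mech{A}$}\label{algo:analyzer}
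\KwPub{$n$, $k$, $p$ and $q=2np$.}
\KwIn{$nk$ messages in $\ZZ_q$}
\BlankLine
$z\gets$ the sum of the messages, as an element of $\{0,\dots,q-1\}$\;
\KwRet{$\min(z,q-z)/p$}\;
\end{algorithm2e}

\begin{lemma}\label{lemma:reduction}
The protocol $(\mech{R},\mech{A})$ has mean squared error at most $2/\epsilon^2+n^2/(4p^2)$. If $\SD(V(\vec y),U(\sum_iy_i))\le\eta$ for all $\vec y\in\ZZ_q^n$, then it is $(\epsilon,(1+e^\epsilon)\eta)$-differentially private.
\end{lemma}

\begin{proof}
Let $t=p\sum_ix_i$ and $w=\sum_i\lfloor px_i+1/2\rfloor$, so that $|w-t|\le n/2$. Write $\|a\|$ for the distance from a real number $a$ to the nearest multiple of $q$. The analyzer outputs $\|w+Z\|/p$. We have $\|t\|=t$ because $0\le t\le q/2$, and $\|\cdot\|$ is $1$-Lipschitz, so
\[
\EE\big(\|w+Z\|-t\big)^2\le\EE(w-t+Z)^2=(w-t)^2+\EE Z^2\le\frac{n^2}{4}+\frac{2p^2}{\epsilon^2}.
\]
Dividing by $p^2$ gives the first claim.

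Moving to a neighboring input changes $w$ by at most $p$. By~\eqref{eq:noise}, this changes the probability of each value of $w+Z$ by a factor of at most $e^\epsilon$. The same then holds for $\mech{M}'(\vec x)=\mech{S}(U((w+Z)\bmod q))$, which is a randomized function of $w+Z$. Conditioned on $Z_1,\dots,Z_n$, the hypothesis puts $\mech{M}(\vec x)$ within distance $\eta$ of $\mech{M}'(\vec x)$, and averaging removes the conditioning. The usual calculation (see~\cite{bbgn,wfs}) now gives, for neighboring $\vec x,\vec x'$,
\begin{align*}
\PP(\mech{M}(\vec x)\in T)\le\PP(\mech{M}'(\vec x)\in T)+\eta
&\le e^\epsilon\,\PP(\mech{M}'(\vec x')\in T)+\eta\\
&\le e^\epsilon\,\PP(\mech{M}(\vec x')\in T)+(1+e^\epsilon)\eta.\qedhere
\end{align*}
\end{proof}

Take $p=n$, so that $q=2n^2$, and let $\sigma=\log\frac{1+e^\epsilon}{2\delta}$. Lemmas~\ref{lemma:secure} and~\ref{lemma:reduction}, with $\eta=2^{-\sigma-1}$, then give the main theorem of~\cite{bbgn} in the following explicit form.

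\begin{theorem}\label{thm:main}
For all $n\ge2$, $\epsilon>0$ and $\delta\in(0,1)$, real summation has an $(\epsilon,\delta)$-differentially private shuffle model protocol with mean squared error at most $2/\epsilon^2+1/4$, in which every party sends
\[
k=\left\lceil 4+12\log n+2\log\frac{1+e^\epsilon}{\delta}\right\rceil
\]
messages of $\lceil\log(2n^2)\rceil$ bits. In particular, the error is $O_\epsilon(1)$ and each party communicates $O_{\epsilon,\delta}(\log^2n)$ bits.
\end{theorem}

The two further features stressed in~\cite{bbgn} also hold. The error does not depend on $\delta$. Moreover, running the protocol with $\min(\epsilon,1)$ in place of $\epsilon$ keeps the error at $O(1+1/\epsilon)$ and needs only $O(\log(n/\delta))$ messages, whatever the value of $\epsilon$.

\section{Security by Fourier Expansion}\label{sec:proof}

It remains to prove Lemma~\ref{lemma:secure}. Partition $\ZZ_q^n$ into \emph{classes}, placing two vectors in the same class when one is a reordering of the other. For a class $C$, let
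\[
\phi_C=\frac1{|C|}\sum_{c\in C}\chi_c.
\]
By~\eqref{eq:orth} we have $\EE|\phi_C|^2=1/|C|$, and hence $\EE|\phi_C|\le|C|^{-1/2}$.

\begin{proof}[Proof of Lemma~\ref{lemma:secure}]
Let $s=\sum_iy_i$, and write $v_1,\dots,v_k\in\ZZ_q^n$ for the columns of a matrix $v$. By~\eqref{eq:orth}, the matrix of shares has density
\[
q^n\,\one[v_1+\dots+v_k=\vec y]=\sum_{c\in\ZZ_q^n}\chi_c(-\vec y)\prod_{j=1}^k\chi_c(v_j).
\]
The density $f$ of $V(\vec y)$ is the average of this expression over independent reorderings of the columns. Reordering $v_j$ in $\chi_c(v_j)$ is the same as applying the inverse reordering to $c$, and a uniform reordering of $c$ is uniform in its class. Thus
\begin{equation}\label{eq:expansion}
f(v)=\sum_C\ \sum_{c\in C}\chi_c(-\vec y)\prod_{j=1}^k\phi_C(v_j).
\end{equation}
The classes of size one are those of the constant vectors $(a,\dots,a)$. Writing $\Sigma v$ for the sum of all entries of $v$, their total contribution is
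\[
\sum_{a\in\ZZ_q}\omega^{a(\Sigma v-s)}=q\,\one[\Sigma v=s],
\]
which is exactly the density $g$ of $U(s)$. We apply the triangle inequality to the remaining terms. The columns of a uniformly random matrix are independent, so
\[
\EE|f-g|\le\sum_{|C|>1}|C|\,\big(\EE|\phi_C|\big)^k\le\sum_{|C|>1}|C|^{1-k/2}.
\]

Consider the classes whose vectors take exactly $d\ge2$ distinct values. Each is specified by a set of $d$ pairs (value, multiplicity), so there are at most $(qn)^d/d!$ of them. Each has at least $d!\ge2^{d/2}$ members, as we see by permuting $d$ entries with distinct values. Since $1-k/2\le-2\log(qn)-\sigma$, we conclude that
\[
2\,\SD(V(\vec y),U(s))=\EE|f-g|
\le\sum_{d\ge2}\frac{(qn)^d}{d!}\,2^{(d/2)(1-k/2)}
\le\sum_{d\ge2}\frac{2^{-\sigma d/2}}{d!}\le2^{-\sigma}.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The expansion~\eqref{eq:expansion} has $q^n$ terms, so a termwise bound might seem to require $k$ to be linear in $n$. It does not, because only the classes with many distinct values are numerous, and those classes are large enough for shuffling to damp them strongly.
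\end{remark}

\subsection{Improving the Number of Messages}\label{sec:improving}

This subsection is not needed for Theorem~\ref{thm:main}. The estimate $|C|\ge d!$ ignores the fact that classes grow with $n$. Taking this into account gives the stronger result of~\cite{gmpv,improved}. We also use orthogonality in place of the triangle inequality, which improves the constants. Let $\nu=(n!)^{1/n}$, and recall that $\nu\ge\max(\sqrt n,n/e)$.

\begin{lemma}\label{lemma:constant}
The conclusion of Lemma~\ref{lemma:secure} also holds when $k\ge3+(\log q+2\sigma)/\log\nu$.
\end{lemma}

\begin{proof}
By~\eqref{eq:orth}, the functions $\prod_j\phi_C(v_j)$ are orthogonal for distinct $C$ and have mean square $|C|^{-k}$. Their coefficients in~\eqref{eq:expansion} have modulus at most $|C|$. Both $f$ and $g$ vanish outside the event $\Sigma v=s$, which has probability $1/q$, so Cauchy--Schwarz gives
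\[
\big(\EE|f-g|\big)^2\le\frac1q\,\EE|f-g|^2\le\frac1q\sum_{|C|>1}|C|^{2-k}.
\]
For $1\le r<n$ let $N_r=n!/(n-r)!$. This is the product of the $r$ largest factors of $n!$, so $N_r\ge\nu^r$. A class with $r+1$ distinct values, of multiplicities $m_0,\dots,m_r$, has size $n!/(m_0!\cdots m_r!)\ge N_r$, because $a!\,b!\le(a+b-1)!$ for $a,b\ge1$. The number of such classes is $\binom q{r+1}\binom{n-1}r\le q^{r+1}N_r/(r+1)!$. As $k\ge3$ and $q\nu^{3-k}\le2^{-2\sigma}$, we obtain
\[
\big(\EE|f-g|\big)^2\le\sum_{r=1}^{n-1}\frac{q^rN_r^{3-k}}{(r+1)!}
\le\sum_{r\ge1}\frac{(q\nu^{3-k})^r}{(r+1)!}\le2^{-2\sigma}.\qedhere
\]
\end{proof}

Consequently Theorem~\ref{thm:main} holds with $k=O\big(1+(\epsilon+\log(1/\delta))/\log n\big)$. Lemma~\ref{lemma:constant} applies to every $n\ge2$, and asks for at most one more message than the bound $\lceil2+(\log q+2\sigma)/\log(n/e)\rceil$ proved in~\cite{improved} for $n\ge19$.

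\end{document}
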